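# Two output taps are necessary and sufficient for Turing universality of rational piecewise linear NARX networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A NARX network feeds back only a window of its own outputs. Siegelmann, Horne and Giles showed that such networks are Turing universal when the window is long, and asked how little feedback would do. We determine the shortest window for networks with rational weights and a bounded, continuous, rational piecewise linear activation. The networks read a binary input at a fixed rate and accept through a continuous readout with a margin. Our main theorem is that one output tap is not enough: an explicit linear-time language is accepted by no such network, whatever its size, depth, input order and running time. Nothing is assumed about how the network represents its data. The same language defeats every continuous rational piecewise linear map of an interval started from the usual base-four encoding of the input. Two taps and one hidden layer of saturated linear nodes suffice for every recursively enumerable language.

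## 1 Introduction

Siegelmann and Sontag proved that recurrent networks of saturated linear nodes can simulate Turing machines [12]. Siegelmann, Horne and Giles [11] extended this to NARX networks,

$$y(t)=\Psi\big(u(t-n_u),\dots,u(t),\,y(t-n_y),\dots,y(t-1)\big),\tag{1}$$

in which a multilayer perceptron $\Psi$ sees only recent inputs $u$ and outputs $y$. They use two output taps for each simulated node, and they close by asking for the simplest feedback that permits universality.

Small universal systems continue to be found [4], but lower bounds are scarce. Koiran, Cosnard and Garzon [8] showed that piecewise linear maps of the plane are universal. Their negative result for the interval concerns step-by-step simulations under additional hypotheses. They left the one-dimensional reachability problem open; see [3, 7]. Šíma [13] bounded the power of binary networks with one analog neuron, using a protocol that limits the time per input symbol.

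Unlimited time is the difficulty. One rational number can store the whole input, and a network that feeds this number back might go on to process it in a way unlike any machine. In this paper we prove that it cannot do so, for the continuous rational networks and the protocol of Section 2. We also adapt the planar construction to two taps, so the least universal output order in this model is two.

The proof first shows that a one-tap network that remembers its input must store part of it as a stack. It then shows that the network cannot unstack this part without forgetting. Both steps rest on one lemma: a process on the line that neither contracts nor forgets must fill an interval.

Two ingredients have precedents in dynamics. The renormalization of an embedded Cantor set comes from Feng, Huang and Rao [5]; Algom, Hochman and Wu [1] developed it and combined it with Baker's theorem. We also need an expansion theorem in the style of Mañé [9], of the kind studied for piecewise affine maps in [6, 10]. We prove the version we need. Its comparison of an orbit with the gaps between its points was suggested by the interlacing argument of Martens and Tresser [10].

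## 2 Network Model

**Definition 1** A *rational NARX network* is a system (1) in which $\Psi$ has rational weights, one or more hidden layers, and a linear output node fed by hidden nodes. The activation is bounded, continuous and piecewise affine, with finitely many pieces and rational coefficients. The taps start at rational values. □

The standard example of an activation is the saturated linear function $\sigma(x)=\min(1,\max(0,x))$.

A binary word is presented one letter at a time. The letter $a$ is given as the input value $a+1$ and held for a fixed number of steps, which may depend on the network. Afterwards the input is $0$.

**Definition 2** The network *accepts* $L\subseteq\{0,1\}^*$ if there is a continuous function $\omega$ of the tap contents with the following property. After a word in $L$ has been read, $\omega\ge1$ at some time. After any other word, $\omega\le0$ at all times. □

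This includes acceptance by a Boolean output line, as in [12]. The network need not halt on words outside $L$.

**Definition 3** A language $L$ is *separating* if:

- (L1) For distinct $w,w'$ of equal length, some $v$ puts exactly one of $wv,w'v$ in $L$.
- (L2) The set of lengths of words in $L$ has arbitrarily long gaps.
- (L3) For every $p$, nonempty $q$, and distinct $v,v'$ of equal length, some $k$ puts exactly one of $pq^kv,\ pq^kv'$ in $L$. □

Let $\nu(n)$ be the exponent of $2$ in $\lfloor\sqrt n\rfloor$. Let $L_*$ consist of the nonempty words $w$ for which $i=\nu(|w|)$ is positive and the $i$th letter from the left equals the $i$th letter from the right. A multitape Turing machine decides $L_*$ in linear time.

The function $\nu$ takes each value $i\ge 0$ on arbitrarily long runs of integers. The value $0$ gives (L2). For (L1), let $i$ be a position where $w,w'$ differ, and take $|v|\ge i$ with $\nu(|wv|)=i$. For (L3), count the position from the right, and take $k\ge i$ with $\nu(|pq^kv|)=i$. Thus $L_*$ is separating.

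Logarithms are to base two, and $B(z,\delta)$ is the closed ball in $[0,1]$.

## 3 Main result

**Theorem 1** No rational NARX network with $n_y=1$ accepts a separating language. □

We first reduce the network to three maps. Call a continuous map of $[0,1]$ into itself *polygonal* if it is affine on each of finitely many closed intervals covering $[0,1]$. These intervals are its *pieces*, and their endpoints are its *corners*.

When $n_y=1$, the taps hold one of finitely many input windows and one number from a bounded interval. Place one copy of that interval in $(0,1)$ for each window, and interpolate linearly between the copies. We obtain polygonal maps $f_0,f_1,g$ with rational coefficients and values in $(0,1)$, a starting point $s$, and a continuous $\omega$ on $[0,1]$. The map $f_a$ reads the letter $a$, and $g$ performs a step with input $0$. Let $\Lambda\ge2$ bound the absolute values of their slopes.

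Write $f_w=f_{w_n}\circ\dots\circ f_{w_1}$, and call the points $s(w)=f_w(s)$ *reachable*. Put

$$P=\{x:\omega(g^nx)\ge1\text{ for some }n\ge0\},\qquad N=\{x:\omega(g^nx)\le0\text{ for all }n\ge0\}.$$

These sets are disjoint and $N$ is closed. Suppose, for a contradiction, that $L$ is separating, that $s(w)\in P$ for $w\in L$, and that $s(w)\in N$ otherwise. We use nothing else about the network. By (L1),

$$s(w)\ne s(w')\quad\text{for distinct words of equal length.}\tag{2}$$

### 3.1 Processes that neither contract nor forget

A *tracking tree* in a compact set $Y\subseteq[0,1]$ consists of:

- a set $T$ of binary words closed under prefixes;
- a set $Y_w\subseteq Y$ and a point $z_w\in Y_w$ for each $w\in T$;
- an affine map $A_{w,a}$ sending $z_w$ to $z_{wa}$ for each $wa\in T$.

Let $S(w,v)$ be the slope of the composition of these maps from $w$ to $wv$. Call $v$ *fatal* for $w$ if $wv\notin T$ but all proper prefixes of $wv$ are in $T$. We require constants $\theta,\kappa\in(0,1]$, $C\ge2$ and $m_0\ge1$ such that:

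- (T1) $T$ contains all words shorter than $m_0$. Each $w\in T$ has at most $\frac12(\frac32)^{m_0-1}$ fatal words of length $m_0$.
- (T2) $A_{w,a}$ maps $Y_w\cap B(z_w,\theta)$ into $Y_{wa}$.
- (T3) $\kappa\le|S(w,v)|\le C^{|v|}$.
- (T4) For $w\in T$ and $m\ge2$, the words $v$ of length $m$ with $wv\in T$ fall into at most $m^C$ classes. Distinct $v,v'$ in a class satisfy
$$Y_{wv}=Y_{wv'},\qquad S(w,v)=S(w,v'),\qquad |z_{wv}-z_{wv'}|\ge2^{-R}.$$
Here either **(a)** $R$ depends only on $m$, or **(b)** $R=Cm\log|wv|$, and the lower bound in (T3) improves to $\kappa2^{|v|}$ throughout the tree.

**Lemma 1** A compact set that carries a tracking tree contains an interval. □

*Proof:* Let $\Theta=\kappa^2\theta$. If $Y$ contains no interval, compactness gives $0<\eta\le\Theta/2$ such that no finite sequence in $Y$ with steps at most $\eta$ joins points at distance $\Theta/2$ or more.

Let $t_n$ count the words of length $n$ in $T$. For $n\ge m_0$, (T1) gives $t_n\ge2t_{n-1}-\frac12(\frac32)^{m_0-1}t_{n-m_0}$. The usual induction from pattern avoidance yields $t_n\ge\frac32t_{n-1}$. Hence $t_n\ge(3/2)^n$.

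*Detours.* Fix $W\in T$ of length $n$, with prefixes $W_t$. Put $z_t=z_{W_t}$ and $D_t=S(\emptyset,W_t)$. Consider a window $(t-m,t]$, and write $W_t=wv$ with $|v|=m$. A *detour* on this window is a word $v'\neq v$ in the class of $v$ with $|z_{wv'}-z_t|\le2^{-m/4}$. Its *offset* is $d=(z_{wv'}-z_t)/D_t$. Its *level* is $\lfloor-\log|d|\rfloor$, and its *size* at a time $\tau\ge t$ is $|D_\tau d|$.

Take detours on disjoint windows ending by time $\tau$, with offsets $d_1,\dots,d_k$ and total size at most $\Theta$ at that time. Then

$$z_\tau+D_\tau(d_1+\dots+d_k)\in Y.$$

To see this, follow $W$, using each detour's affine maps on its window. Between windows the current point is $z_t+D_t\bar d$, where $\bar d$ sums the offsets used so far. Two applications of (T3), first to the end of the current window and then to $\tau$, bound the distance from the current tree point by $|D_\tau\bar d|/\kappa^2\le\theta$. So (T2) applies at every step, and (T4) lets us rejoin $W$ after each window.

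It follows that

> (∗) detours on disjoint windows ending by time $\tau$, each of size at most $\eta$ at that time, have total size less than $\Theta$.

Otherwise some of them have a common sign and total size in $[\Theta/2,\Theta]$. Adding these one at a time gives a sequence forbidden by the choice of $\eta$.

*Each window length supplies many detours.* Let $m\le n$ be large powers of two. Cut $(0,n]$ into windows of length $m$. Let $b_m(W)$ count the pairs (window, level) for which a detour exists.

We encode $W$ window by window. Given $w$, specify the class of $v$ with $\lceil C\log m\rceil$ bits. Specify an interval of length $2^{-m/4}$ containing $z_{wv}$ with $m/4$ bits. Then repeatedly split the remaining candidate points at the midpoint of their convex hull, spending one bit each time, until one remains.

When the candidates have diameter $\delta$, one lies at distance between $\delta/2$ and $\delta$ from $z_{wv}$, and it gives a detour. Two splits later the diameter is at most $\delta/4$. Hence the number of splits is at most twice the number of levels on the window.

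This code is prefix-free, so its mean length over uniformly chosen $W$ is at least $\log t_n>0.58n$. Once $\lceil C\log m\rceil\le0.08m$, the mean of $b_m(W)$ is therefore at least $n/8$.

*Combining window lengths.* Fix $K$. Take a power of two $m_1$ beyond which the preceding estimate holds, with $2^{-m_1/4}\le\min(\kappa,\eta/2)$. Let $R_i$ be $R(m_i)$ in case (a) and $Cm_i\log n$ in case (b). Let $m_{i+1}$ be the least power of two above $m_i$ with

$$2^{-m_{i+1}/4}\le\kappa\,2^{-R_i-1}.$$

For $i\le K$ these numbers are constant in case (a) and polylogarithmic in $n$ in case (b). Thus for large $n$, some $W$ has at least $Kn/8$ pairs over the lengths $m_1,\dots,m_K$.

Two of these windows are disjoint or nested. If one properly contains the other, (T3) and the choice of lengths make every offset on the larger at most half of every offset on the smaller, in absolute value. So *distinct windows sharing a level are disjoint*. All levels are nonnegative, since $2^{-m_1/4}\le\kappa$.

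First consider a level $e$ that occurs and satisfies $2^{-e}|D_n|>\eta$. There are $O(n)$ such levels, by (T3). Let $\tau<n$ be the last time with $2^{-e}|D_\tau|\le\eta$. The end of each window with level $e$ satisfies this inequality, so these windows end by time $\tau$. At that time their detours of level $e$ have sizes between $\eta/(2C)$ and $\eta$. By (∗) there are at most $2C\Theta/\eta$ such windows. These levels contribute at most $C_1n$ pairs, with $C_1$ independent of $K$.

Detours of any other level have size at most $\eta$ at time $n$. Consider those on windows of length $m_i$. In case (a) their sizes are at least $\kappa2^{-R_i}$, so (∗) bounds the number of their windows independently of $n$. In case (b), such a window ending at $t$ satisfies $\kappa2^{n-t-R_i}\le\eta$, so there are only polylogarithmically many. Each window has at most $R_i+2$ levels. These levels contribute $o(n)$ pairs.

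Hence $Kn/8\le C_1n+o(n)$, which is false for $K>8C_1$. Q.E.D.

### 3.2 Reading builds a stack

**Lemma 2** There are a nondegenerate closed interval $V$, a word $p$ with $s(p)\in V$, and distinct words $b_0,b_1$ of equal length such that $f_{b_a}$ maps $V$ into itself by
$$F_a(x)=rx+d_a,$$
where $0<r\le1/3$ and $d_0\ne d_1$ are rational. □

*Proof:* Within the closure of the reachable points, choose a minimal nonempty closed set $M$ invariant under $f_0$ and $f_1$. Every orbit in $M$ is dense in $M$. By compactness, for each $\varepsilon$ there is $\ell(\varepsilon)$ such that any point of $M$ can be brought within $\varepsilon$ of any other by a word of length at most $\ell(\varepsilon)$.

*The set $M$ contains no interval.* Otherwise it contains some $s(w)$. By (L1), some $wv$ is in $L$, so $f_v$ maps a ball $B(s(w),\varepsilon)$ outside $N$. For every $q$ there is then $q'$ with $|q'|\le\ell(\varepsilon)$ and $wqq'v\in L$. This contradicts (L2).

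*The set $M$ is infinite.* Each $z\in M$ is an endpoint of arbitrarily short closed intervals, on a fixed side, that contain reachable points. By (2), the $2^m$ maps $f_v$ with $|v|=m$ have distinct affine formulas on that side of $z$. Their slopes take only polynomially many values. So the number of values $f_v(z)$ is unbounded.

*Contraction occurs.* We claim there is $\theta>0$ such that, for every $\varepsilon>0$, some $f_q$ is $\varepsilon$-Lipschitz on some $B(z,\theta)$ with $z\in M$.

Suppose not. For each $\theta$ there is then $\kappa\in(0,1]$ such that no $f_q$ is $\kappa$-Lipschitz on such a ball. In particular no $f_q$ is constant near a point of $M$. Thus each $f_q$ sends only finitely many points of $M$ to corners of $f_0$ or $f_1$.

Choose $m_0$ large. Choose $z\in M$ that no word shorter than $m_0$ sends to a corner, and then choose $\theta$ small. Put $z_w=f_w(z)$ and $Y_w=M$. Let $T$ consist of the words all of whose prefixes $w$ have $z_w$ farther than $\theta$ from every corner. Let $A_{w,a}$ be the formula of $f_a$ at $z_w$. Then (T2) holds.

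Group words by slope. As shown above, distinct words of length $m$ have distinct formulas at $z_w$. Their intercepts lie in a finite set depending only on $m$, which gives (T4a). This reasoning also applies to fatal words. If $2\theta<2^{-R(m_0)}$, each slope and corner account for at most one fatal word of length $m_0$. This polynomial bound gives (T1).

The upper bound in (T3) is clear. If $|S(w,v)|<\kappa$, write $v=v'v''$ with $|S(w,v')|$ maximal. Starting from $wv'$, no prefix of $v''$ has absolute slope above $1$. Hence $f_{v''}$ is affine on $B(z_{wv'},\theta)$ with absolute slope below $\kappa$, which was excluded.

Lemma 1 now puts an interval in $M$. This contradiction proves the claim.

*Extracting the stack.* Decrease $\theta$ so that these balls lie in $(0,1)$. Take $\varepsilon$ small, and append to $q$ a word of length at most $\ell(\theta/4)$ that returns $f_q(z)$ to $B(z,\theta/4)$. The resulting map $F$ is $\frac12$-Lipschitz on $B(z,\theta)$ and sends it into its interior. Its fixed point $\xi$ lies in $M$. Choose words $c_a$ beginning with $a$ such that $f_{c_a}(\xi)$ is interior to the ball.

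Some power $F^{j_0}$ sends the ball into a ball about $\xi$ on each half of which $F$ is affine. For small $\delta$, the map $F^{j_0}f_{c_a}$ sends each half of $B(\xi,\delta)$ affinely to one side of $\xi$. Further applications of $F$ preserve this property. So for large $j$, each $F^jf_{c_a}$ maps each half affinely into a half, with absolute slope at most $1/3$.

These two maps define an automaton on the two halves. Start in a half containing a reachable point, and move to a half $V$ in a terminal strongly connected component. Then $V$ contains some $s(p)$. There are also words $q_a$, beginning with $a$, that map $V$ affinely into itself with absolute slope at most $1/3$.

Put $b_0=q_0q_0q_1q_1$ and $b_1=q_1q_1q_0q_0$. They have the same length and the same slope $r\ge0$. Applying (2) to $pb_0,pb_1$ gives $d_0\ne d_1$. Applying it to $pb_0b_0,pb_1b_0$ gives $r\ne0$. Q.E.D.

### 3.3 Sensitivity forces expansion

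The next lemma removes any advantage of unlimited running time. Call a compact set $Y$ with $g(Y)\subseteq Y$ *sensitive* if there is $\varepsilon_0>0$ such that every relatively open interval meeting $Y$ has an image of length at least $\varepsilon_0$ under some $g^n$.

**Lemma 3** If $Y$ is sensitive for a polygonal map $g$, there are $c\in(0,1]$ and $\lambda>1$ such that $|(g^n)'(x)|\ge c\lambda^n$ whenever $x\in Y$ and none of $x,\dots,g^{n-1}x$ is a corner. □

*Proof:* The set $Y$ misses the interiors of constant pieces, so $\varphi=\log|g'|$ is bounded on its noncorner points. If the conclusion fails, then for every $n$ some such orbit segment has $|(g^n)'|<2$.

*Step 1: an invariant measure.* Consider the compact space of points $x\in Y$ labelled by sequences of pieces $J_k\ni g^kx$. Reading $\varphi$ from $J_0$ makes it continuous; give it any finite value on constant pieces. Take a limit of the empirical measures of the segments, and an ergodic component with $\int\varphi\le0$. Let $\mu$ be its projection to $Y$.

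Suppose $\mu$ has an atom. Choose a generic labelled point $(x,(J_k))$ in the support; then $x$ is periodic. For every $k$, there are points of $Y$ arbitrarily close to $x$ that follow the interiors of $J_0,\dots,J_{k-1}$. We may take them all on one side of $x$, or all equal to $x$.

The labels therefore describe the orbit of that side, or of a full neighborhood in the second case. This orbit is eventually periodic, and its multiplier has absolute value at most $1$. So all iterates of $g$ have uniformly bounded slopes on an interval whose interior meets $Y$. This contradicts sensitivity.

Hence $\mu$ has no atoms. Its support $Z$ has no isolated points, and $g(Z)=Z$. Call a point of $Z$ *regular* if its iterates are distinct and are not corners. Almost every point is regular and has a dense orbit in $Z$.

*Step 2: a bounded quantity.* For a finite nonempty set $A$, let $E(A)$ be the sum of the logarithms of the distances between consecutive points. For $x\notin A$,

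$$E(A\cup\{x\})-E(A)=\log h(x,A),\qquad h(x,A)=(1/a+1/b)^{-1},$$

where $a,b\in(0,\infty]$ are the distances from $x$ to its left and right neighbors in $A$. Note that $\frac12\operatorname{dist}(x,A)\le h(x,A)\le\operatorname{dist}(x,A)$.

Call a finite nonempty $A\subset Z$ *admissible* if it contains no corner and $g$ is injective on it. Define

$$\Delta(A)=\sum_{x\in A}\varphi(x)+E(A)-E(gA).$$

Adding $x$ changes $\Delta$ by $\varphi(x)+\log h(x,A)-\log h(gx,gA)$. This is bounded below because $g$ is Lipschitz. It is nonnegative if both neighbors of $x$ lie in its own piece.

Given admissible $A\subseteq A'$, add first the leftmost and rightmost points of $A'$ in each piece, and then the rest. This proves

$$\Delta(A)\le\Delta(A')+O(1).\tag{3}$$

In particular, comparison with a singleton bounds $\Delta$ below.

For $A_n(x)=\{x,\dots,g^{n-1}x\}$, the function $E(A_n(x))-E(A_n(gx))$ is bounded below. Its ergodic averages telescope and tend to zero in measure, so its integral is zero. Thus $\int\Delta(A_n)\,d\mu=n\int\varphi\,d\mu\le0$.

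By Fatou's lemma, $\liminf\Delta(A_n(x))<\infty$ for some regular $x$ with dense orbit. By (3), $\Delta$ is bounded on all finite nonempty subsets of this orbit. Continuity gives

$$|\Delta(A)|=O(1)\quad\text{for all admissible }A.\tag{4}$$

Two-point subsets of the orbit show that $g$ is bi-Lipschitz on $Z$. So it is a homeomorphism of $Z$.

*Step 3: distortion.* Let $x_0$ be regular. Put $x_j=g^jx_0$ and $D_j=|(g^j)'(x_0)|$. For $n\ge2$ put $\rho_n=\operatorname{dist}(x_0,\{x_1,\dots,x_{n-1}\})$. Applying (4) to $A_n(x_0)$ gives

$$\operatorname{dist}(x_n,\{x_1,\dots,x_{n-1}\})\asymp D_n\rho_n,\tag{5}$$

with constants independent of $x_0$ and $n$.

For $1\le i<j<n$, this yields $|x_i-x_j|\gtrsim D_j\rho_n$. Applying (5) first from $x_i$ and then from $x_0$ also yields

$$|x_i-x_j|\gtrsim\frac{D_i}{D_{j+1}}\operatorname{dist}(x_{j+1},\{x_{i+1},\dots,x_j\})\gtrsim D_i\rho_n.$$

So for some constant $c_1>0$, the balls $B(x_j,c_1D_j\rho_n)$ with $1\le j<n$ are disjoint. Only boundedly many contain corners. Each of these, and the step $j=0$, costs a bounded factor in a Lipschitz estimate. Induction on $j$ gives a constant $c_2>0$ such that

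$$g^j\text{ is }O(D_j)\text{-Lipschitz on }B(x_0,c_2\rho_n)\quad\text{for all }j\le n.\tag{6}$$

*Step 4: $Z$ has no well-isolated clusters.* We claim that for some $K$, every $z\in Z$ and $0<\delta\le1/K$ admit a point of $Z$ at distance in $(\delta,K\delta]$ from $z$.

Suppose this fails for a large $K$. Let $H$ be the convex hull of $Z\cap B(z,\delta)$. Take a regular $x_0\in H$ that returns to $H$, first at time $n$. Then $g^n$ is $O(1)$-Lipschitz on $H$, and $|g^jH|=O(1/K)$ for $j\le n$.

This is clear if $n=1$. Otherwise $\rho_n\ge(K-1)\delta$, and the left side of (5) is at most $\rho_n+2\delta$. Hence $D_n=O(1)$. Also $D_j\rho_n=O(1)$ for $j\le n$, by (5). Both assertions now follow from (6).

For large $K$, the intervals $g^jH$ contain no corner outside $Z$, since they are short and meet $Z$. Inductively, their endpoints lie in $Z$. The interval $g^nH$ meets $H$ and has length $O(\delta)$, so its endpoints lie in $H$. Thus $g^nH\subseteq H$, and every iterate of $H$ is shorter than $\varepsilon_0$. But the interior of $H$ meets $Z$, a contradiction.

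*Step 5: $g$ is locally monotone on $Z$.* Otherwise $Z$ approaches a corner $\xi$ from both sides, and the slopes there have opposite signs. Consider the values $|g(x)-g(\xi)|$ for nearby $x\in Z$ on the left and on the right.

The two sets of values are disjoint, by injectivity, and both accumulate at $0$. By Step 4, their union meets $[t,K't]$ for a fixed $K'$ and all small $t>0$. There are consequently left values $l_k$ and right values $l_k'$ tending to $0$, with $l_k\asymp l'_k$. Pass to a subsequence with $\max(l_{k+1},l'_{k+1})\le2^{-k}\min(l_k,l'_k)$.

Let $A$ consist of the corresponding points for $1\le k\le n$. Listing consecutive distances gives

$$\sum_A\varphi+E(A)=\sum_{k<n}\log(l_kl_k')+\log l_n+O(1),$$

$$E(gA)\le\sum_{k<n}\log\big(|l_k-l'_k|\min(l_k,l_k')\big)+\log l_n+O(1).$$

Therefore
$$\Delta(A)\ge\sum_{k<n}\log\frac{\max(l_k,l'_k)}{|l_k-l_k'|}-O(1)\longrightarrow\infty,$$
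contrary to (4).

*Step 6: the largest point of $Z$.* Let $x_0=\max Z$. Suppose it has period $n$. For some $\alpha>0$ and all small $t$, the map $g^n$ sends $Z\cap[x_0-t,x_0]$ affinely onto $Z\cap[x_0-\alpha t,x_0]$. These sets have equal positive measure. If $\alpha\ne1$, then $x_0$ is an atom. If $\alpha=1$, periodic points have positive measure. Both are impossible.

So the points $x_n=g^nx_0$ are distinct. By Step 5, each is an endpoint of a component $G_n$ of $\mathbb R\setminus Z$. Each component occurs at most twice. For large $n$, the interval $G_n$ is therefore short and contains no corner. Local monotonicity and continuity of $(g|_Z)^{-1}$ then give $g(G_n)=G_{n+1}$.

Replace $x_0$ by a sufficiently late iterate. It is regular, and $D_n=|G_n|/|G_0|$ is summable. By (5),

$$\rho_n-\rho_{n+1}\le\operatorname{dist}(x_n,\{x_1,\dots,x_{n-1}\})=O(D_n\rho_n).$$

Hence $\inf\rho_n>0$. By (6), all iterates of $g$ are uniformly Lipschitz on a fixed neighborhood of $x_0$. This contradicts sensitivity. Q.E.D.

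### 3.4 The stack cannot be read without forgetting

We use the following standard consequence of the Baker–Wüstholz theorem [2]. Let $a_1,\dots,a_k$ be positive rationals, where $a_i$ has numerator and denominator at most $H_i$, and $H_i\ge2$. Let $e_i$ be integers with $|e_i|\le e$, where $e\ge2$. If $\prod a_i^{e_i}\ne1$, then

$$\log\Big|\prod a_i^{e_i}-1\Big|\ge-C(k)\log H_1\cdots\log H_k\,\log e.\tag{7}$$

*Proof of Theorem 1:* Let $Y=N\cap\overline P$. It is compact, and it contains no interval because $N\cap P=\emptyset$. Near $Y$ we have $\omega<1$, so nearby points of $P$ are mapped into $P$. Thus $g(Y)\subseteq Y$. Every neighborhood of a point of $Y$ meets both $N$ and $P$, so uniform continuity of $\omega$ makes $Y$ sensitive. Take $c,\lambda$ from Lemma 3. We shall construct a tracking tree in $Y$.

Take the maps of Lemma 2 and put $F_w=F_{w_1}\circ\dots\circ F_{w_n}$. On $V$, this is the effect of reading $b_{w_n}\cdots b_{w_1}$. Apply (L3) with the prefixes $pb_0^k$. It gives:

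> (∗∗) For distinct $w,w'$ of equal length, there is $x\in V$ such that one of $F_w(x),F_{w'}(x)$ lies in $P$ and the other in $N$.

Applied to $w0$ and $w1$, this shows that every $F_w(V)$ meets both sets. So the Cantor set $X=\bigcap_n\bigcup_{|w|=n}F_w(V)$ lies in $Y$.

Let $x_*\in X$ be the rational fixed point of $F_0$. The points $F_v(x_*)$ with $|v|=m$ are at least $\gamma r^m$ apart, where $\gamma=|d_0-d_1|/2$.

*Constants.* Choose $k_0$ and $m_0$ with

$$c\lambda^{k_0}r\ge1,\qquad 1+\frac{4\Lambda}{c\gamma r}\le\tfrac12\left(\tfrac32\right)^{m_0-1}.$$

Choose a finite set $\Gamma\supseteq\{0,1\}$ such that, on each component of $[0,1]\setminus\Gamma$, every $g^j$ with $j\le k_0m_0$ is affine and either is constant or omits all corners of $g$. Fix a point of $X\setminus\Gamma$. Take a long word $w^\circ$ such that $F_{w^\circ}(V)$ contains it. Then $\rho=r^{|w^\circ|}$ can be made as small as needed.

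*The tree.* We define $T$ together with affine maps $\psi_w=g^{k(w)}\circ F_{w^\circ w}$ on $V$, whose slopes $\rho_w$ satisfy $\rho\le|\rho_w|<\Lambda\rho$. Start with $\psi_\emptyset=F_{w^\circ}$.

Given $w\in T$ and a letter $a$, put $x=\psi_w(F_a(x_*))\in Y$. Apply $g$ repeatedly until the first $k\ge0$ with

$$|(g^k)'(x)|\,r|\rho_w|\ge\rho.$$

If a point to which $g$ is about to be applied lies within $2\rho$ of a corner, stop and omit $wa$ from $T$. Otherwise Lemma 3 gives $k\le k_0$. In that case include $wa$ and set $\psi_{wa}=g^k\circ\psi_w\circ F_a$. Before each application of $g$, the image of $V$ has length below $\rho$ and lies in one piece. So $\psi_{wa}$ is affine, with slope in the required range.

These intermediate images meet $Y$, so $\omega<1$ on them when $\rho$ is small. The steps therefore preserve membership in $P$, as well as in $N$. By (∗∗),

$$\psi_w\ne\psi_{w'}\quad\text{for distinct }w,w'\in T\text{ of equal length.}\tag{8}$$

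Let $G$ be the affine formula of $g^k$ used from $w$ to $wa$. Define

$$z_w=\psi_w(x_*),\qquad Y_w=\{z:\ z+\rho_w(X-x_*)\subseteq Y\},$$
$$A_{w,a}(z)=G\big(z+\rho_w(F_a(x_*)-x_*)\big).$$

Then $z_w\in Y_w\subseteq Y$ and $A_{w,a}(z_w)=z_{wa}$.

*Condition (T1).* Let $v$ be fatal for $w$, with $|v|=m\le m_0$, and put $x=\psi_w(F_v(x_*))$. At the moment of failure, some $g^jx$ with $j\le k_0m$ is within $2\rho$ of a corner. The first $m-1$ letters contribute at least $r^{1-m}/\Lambda$ to $|(g^j)'(x)|$. The remaining steps contribute at least $c$. Hence

$$\operatorname{dist}(x,\Gamma)\le2\Lambda\rho r^{m-1}/c.$$

For $w=\emptyset$ this is impossible when $\rho$ is small. So $T$ contains all words of length at most $m_0$.

For general $w$ and $m=m_0$, the possible points $x$ lie in an interval of length $\Lambda\rho$. When $\rho$ is small, only one point of $\Gamma$ can be this close to any of them. They are at least $\gamma\rho r^m$ apart, so at most $1+4\Lambda/(c\gamma r)$ words are fatal.

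*Conditions (T2) and (T3).* Take $\theta=\rho\Lambda^{-k_0}$. A translation by at most $\theta$ moves each intermediate image by at most $\rho$. It therefore leaves that image in the same piece, and $g(Y)\subseteq Y$ gives (T2). Also

$$S(w,v)=\frac{\rho_{wv}}{\rho_wr^{|v|}},\qquad 2^{|v|}/\Lambda\le|S(w,v)|\le\Lambda^{k_0|v|}.$$

*Condition (T4b).* Group words of length $m$ by $S(w,v)$. This is a product of at most $k_0m$ slopes of $g$, so there are polynomially many classes. Within a class, $\rho_{wv}$ and hence $Y_{wv}$ are constant. Moreover

$$z_{wv}=S(w,v)\big(z_w+\rho_w(F_v(x_*)-x_*)\big)+\beta_v,$$

where $\beta_v$ is the intercept of a composition of at most $k_0m$ formulas of $g$. For distinct words in a class, this gives

$$z_{wv}-z_{wv'}=\alpha\rho_w-\beta,$$

where $\alpha\ne0$ and $\beta$ are rationals with numerators and denominators of size $2^{O(m)}$. The difference is nonzero by (8).

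If $\beta=0$ or $\alpha\rho_w/\beta<0$, its absolute value is at least $|\alpha|\rho$. Otherwise apply (7) to $|\alpha/\beta|\,|\rho_w|$. The number $|\rho_w|$ is a product of powers of finitely many fixed rationals, with exponents $O(|w|+1)$. In either case,

$$|z_{wv}-z_{wv'}|\ge2^{-O(m\log|wv|)}.$$

All the conditions hold, so Lemma 1 puts an interval in $Y$. This is a contradiction. Q.E.D.

**Corollary 1** Rational NARX networks with one output tap are not Turing universal under Definition 2. They fail to accept the linear-time language $L_*$. □

## 4 Related Results

### 4.1 Two output taps

The upper bound uses the stack encodings of [8, 12]. The additional point is to fit the update into one hidden layer.

**Theorem 2** Every recursively enumerable binary language is accepted by a rational NARX network with $n_u=0$, $n_y=2$ and one hidden layer of saturated linear nodes, with each letter held for two steps. If a one-tape machine accepts $w$ in $\tau$ steps, the corresponding network takes $O(|w|+\tau)$ steps. □

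*Proof:* Use a two-stack machine that stores the arriving input and then simulates the tape. Number its stack symbols $1,\dots,q-1$, including a bottom marker that is never popped. Represent a stack $a_0a_1\cdots$, top first, together with a nonnegative integer tag $j$, by

$$qj+\sum_i a_ib^{-i},$$

where $b$ is a large integer. The integer part reveals the tag and top symbol. Given these, pushing, popping and changing the tag are affine operations.

The network outputs the two stacks alternately. A tag records the phase and the new control state. For the first stack it also records the operation pending on the second. An initial tap value $0$ stands for an empty stack and the initial state. Thus

$$y(t)=\alpha\,y(t-2)+\beta,$$

where the rationals $\alpha,\beta$ depend only on $\big(u(t),\lfloor y(t-1)\rfloor,\lfloor y(t-2)\rfloor\big)$. All three entries are below an integer $K$ independent of $b$.

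For $i=1,2$, put $\ell_i=4K^2u(t)+2Ky(t-1)+i\,y(t-2)$. When $b$ is large, each $\ell_i$ assigns distinct triples to distinct intervals $[j,j+\frac12]$ with $j$ an integer. On the interval of a triple, set $H_1(x)=\alpha x$ and $H_2(x)=\alpha x+\beta$, respectively. Interpolate linearly between intervals, and extend by constants outside them. Then

$$y(t)=H_2(\ell_2)-H_1(\ell_1).$$

Each $H_i$ is a constant plus a finite rational combination of functions $\sigma(2x-j)$. This is the required hidden layer. Let $\omega$ be $1$ on accepting tags and $0$ on the others, interpolated continuously. Q.E.D.

**Corollary 2** The least output order at which rational NARX networks accept all recursively enumerable languages is two. □

### 4.2 Inputs placed in the initial state

Theorem 1 also covers the usual model of an iterated map.

**Corollary 3** No polygonal map with rational coefficients accepts $L_*$, in the sense of Definition 2, when started on input $w$ at $\sum_i(2w_i+1)4^{-i}$. □

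*Proof:* Take $s=0$ and $f_a(x)=(x+2a+1)/4$. The stated point is the state reached on the reversal of $w$, and $L_*$ is closed under reversal. Rescale into $[\frac14,\frac34]$, extend the maps by constants, and apply Section 3. Q.E.D.

## 5 Conclusion

For rational NARX networks with bounded continuous piecewise linear activations, universality begins at two output taps. One tap can hold an input of any length, yet no amount of feedforward hardware or time lets it accept $L_*$.

The lower bound concerns binary inputs read at a fixed rate and answers given with a margin. It does not cover arbitrary recodings of the input, exact equality tests, or discontinuous or unbounded activations, and it does not decide reachability for interval maps. Rationality is needed only for the separation estimate (T4b). It is natural to ask whether irrational weights can evade that estimate under the same protocol, and what happens for the logistic sigmoid.
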